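# Liveness Verification of Parameterized Systems under Release-Acquire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study liveness of parameterized systems under release-acquire (RA), assuming thread fairness and memory fairness. A system consists of finite-state threads: arbitrarily many identical environment threads without compare-and-swap (CAS), and a fixed number of distinguished threads that may use CAS. The known method for safety creates helper threads and then abandons them, which fairness forbids. We give a simplified semantics that is exact when all threads have to finish.

We use it to determine the complexity of finding a fair run that satisfies a Boolean combination of thread-local LTL properties. The problem is NEXPTIME-complete if at most one distinguished thread has loops, even when the environment uses sequentially consistent fences. It is EXPTIME-complete if no distinguished thread has loops and the environment has no fences. It is undecidable if two distinguished threads have loops. In the decidable cases, it suffices to consider runs with exponentially many threads that become sequentially consistent after exponentially many steps.

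## 1 Introduction

Release-acquire (RA) is the fragment of C11 in which all loads acquire and all stores release [16]. For a fixed number of finite-state threads, reachability under RA is undecidable [1], even without CAS [9]. Godbole, Krishna and Meyer [14] found that parameterization helps. They consider arbitrarily many identical CAS-free threads next to a few distinguished ones. Safety is then PSPACE-complete if the distinguished threads are loop-free (see also [15]), and NEXPTIME-complete if one of them may loop.

Safety is only half of what synchronization code has to provide. Such code waits in spin loops, and a missing fence can make it hang [17]. To say that it does not hang, one assumes that every thread is scheduled and that no thread reads an overwritten value forever. These are the thread fairness and memory fairness of Lahav et al. [17]. We ask whether liveness under these assumptions can be decided for all numbers of threads at once.

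Fairness takes away the main tool of [14], the Infinite Supply Lemma. That lemma produces a message on demand by running a copy of the thread that wrote it. The copy is then left behind. In a fair run it has to continue, and it may be unable to. Write $w(x,d)$ and $r(x,d)$ for a store and a load of the value $d$, and let every thread choose a branch of

$$w(x,1)\,r(x,2)\quad\oplus\quad w(x,2)\,r(x,1).$$

In the simplified semantics of [14], two threads can both finish. Under RA there is no nonempty instance in which all threads finish, because the thread with the greatest timestamp on $x$ can only read its own value. Now consider

$$w(x,1)\,w(y,1)\,r(y,2)\quad\oplus\quad w(y,2)\,w(x,2)\,r(x,1).$$

Under RA two threads can both finish, by ordering their stores on $x$ and on $y$ in opposite ways. Under sequential consistency (SC), the thread that stores last always fails. So the order among environment stores, which can be forgotten for safety, matters for liveness. It need not come from any single global order.

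**Problem Statement.** Following [14], a system has the form $\mathsf{env}\parallel\mathsf{dis}_0\parallel\dots\parallel\mathsf{dis}_n$. An instance fixes the number of threads that run the program $\mathsf{env}$. Programs have registers, work over an explicitly listed finite data domain, and use expressions that can be evaluated in polynomial time. All programs may use loads, stores and SC fences. Only the distinguished programs may use CAS.

A *specification* is a Boolean combination of atoms "$\mathsf{dis}_i$ satisfies $\varphi$" and "some environment thread satisfies $\varphi$". Here $\varphi$ is an LTL formula over the local states and actions of one thread. The specification describes the bad behaviours. A run is *fair* if it is memory-fair (Section 2) and every thread terminates or takes infinitely many steps.

> *Fair-Run Problem.* Given a system and a specification, does some instance have a fair run that satisfies the specification?

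This covers non-termination and starvation. It also covers safety, by allowing threads to stop anywhere.

**Justifying the Parameters.** With CAS in the environment, safety is already undecidable [14]. Section 3 shows that two distinguished threads with loops make liveness undecidable. We therefore allow loops in $\mathsf{env}$ and in $\mathsf{dis}_0$, the *leader*, and take $\mathsf{dis}_1,\dots,\mathsf{dis}_n$ to be loop-free.

**Contributions.** Our main result classifies the problem by the number of distinguished threads with loops.

**Theorem 1.** *For systems with a CAS-free environment, the fair-run problem is*

1. *NEXPTIME-complete if at most one distinguished thread has loops;*
2. *EXPTIME-complete if no distinguished thread has loops and the environment has no fences;*
3. *undecidable if two distinguished threads have loops, even without environment, CAS and fences.*

The first item extends the NEXPTIME bound of [14] from safety to liveness. It is new even for safety, since it admits fences in the environment. The second item shows that fairness has a price, as safety is in PSPACE for that class. Its lower bound already holds for the termination of a loop-free program followed by one spin loop. The upper bounds also apply to postconditions, that is, to the memory that is left after all threads have terminated.

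**Theorem 2.** *Let the environment be CAS-free and let at most one distinguished thread have loops. If some fair run satisfies the specification, then so does a fair run with exponentially many threads that, after exponentially many steps, either stops or continues under SC.*

The proofs rest on a new simplified semantics (Section 4). A copy of a thread is described by an *offer*, which says how early the copy can produce a message and how late the message may be placed if the copy is to finish. We show that two independent acyclicity conditions on offers characterize the existence of a finite run in which everybody finishes. Section 5 reduces fair infinite runs to such finite runs. Sections 6 and 7 give the algorithms, and Section 8 the lower bounds.

**Related Work.** We know of no earlier decision procedure for parameterized liveness under RA.

*Weak memory.* Repeated reachability is undecidable under TSO for a fixed number of threads [5], while parameterized CAS-free safety is PSPACE-complete [3]. Abdulla et al. [2] reduce $\omega$-regular verification to variants of reachability, for a fixed number of threads and a stronger notion of fairness. Deductive approaches to liveness appear in [6, 17].

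*Parameterized systems under SC.* Copying threads goes back to the copycat lemma [12]. Liveness of leader-contributor systems was studied in [8, 10, 13]. From these works we take the split into a finite prefix and a cycle that is sustained by copies. Joining the first arrival at a state with the last departure from it is also a known idea [11, 18]. Under RA there is no single notion of first and last, and the copies we add need further copies in order to finish. Section 4 deals with both difficulties.

From [14] we take the placement of environment stores between distinguished stores, the way of shortening the leader, and the encoding of bits in views.

## 2 The Release-Acquire Semantics

### 2.1 Runs

Fix finite sets $\mathsf{Var}$ and $\mathsf{Dom}\ni 0$. The *actions* are $r(x,d)$, $w(x,d)$, $\mathsf{cas}(x,d,d')$ and $\mathsf{fence}$. A CAS consists of two *events*, a load of $d$ and a store of $d'$. Every other action is one event. Local steps are treated as loads from a variable that is never written. The *trace* of a thread is its sequence of actions.

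A *view* is a map $V:\mathsf{Var}\to\mathbb N$. Views are ordered pointwise, with join $\sqcup$. A *message* $(x,d,V)$ has the *timestamp* $V(x)$. Initially the memory holds $(x,0,0)$ for every $x$. The views of all threads and a global view $G$ start at $0$. A thread with view $V$ moves as follows.

- **Load.** It picks a message $(x,d,V')$ with $V(x)\le V'(x)$ and sets $V:=V\sqcup V'$.
- **Store.** It picks a timestamp $t>V(x)$ that is unused on $x$, sets $V:=V[x\mapsto t]$, and adds $(x,d,V)$ to the memory.
- **CAS.** It performs a load, and then a store with $t=V(x)+1$.
- **Fence.** It sets both $V$ and $G$ to $V\sqcup G$.

This is the semantics of [14] together with the usual SC fence, which acts like a CAS on an otherwise unused variable [16]. We let other threads move between the two events of a CAS. This adds no behaviour, since the load can be postponed until the store.

A *run* is a finite or infinite sequence of such moves by finitely many threads. The *final memory* of a finite run gives each variable the value with the greatest timestamp. A run is *memory-fair* if every message that is loaded infinitely often has the greatest timestamp on its variable in the whole run. Since timestamps are natural numbers, this is the condition of [17]. A run *continues under SC* if every further load reads the greatest current timestamp and every further store exceeds it.

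*Happens-before* is the reflexive and transitive closure of program order, reads-from, and the order of the fences in the run. Let $V_e$ be the view of the thread after event $e$. Two standard facts follow by induction on the run.

- **(F1)** $V_e(x)$ is the greatest timestamp of a store on $x$ that happens before $e$, or $0$ if there is none. So views grow along happens-before, and the message at $V_e(x)$ is present and has a view at most $V_e$.
- **(F2)** Restricting a run to a set of events that is downward closed under happens-before gives a run with the same views.

### 2.2 Automata

An automaton has final states and Büchi states, and accepts finite and infinite traces. We work with automata $D_0,\dots,D_n$ and CAS-free automata $A_0,\dots,A_m$. The automata $D_1,\dots,D_n$ accept only finite traces, which together have at most $\ell$ events. A run is *accepting* if:

- each $D_i$ accepts the trace of $\mathsf{dis}_i$;
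- every environment thread is assigned to some $A_j$ that accepts its trace;
- each of the *mandatory* automata $A_1,\dots,A_m$ is assigned at least one thread.

The fair-run problem reduces to finding memory-fair accepting runs. Enumerate the truth values of the atoms that satisfy the specification, and the ways of distributing the true environment atoms over witnessing threads. Let $A_0$ accept the terminating or infinite traces of $\mathsf{env}$ that violate the formulas of all false environment atoms. Let $A_j$ additionally check the formulas of the $j$-th witness, and let $D_i$ check the atoms about $\mathsf{dis}_i$. There are exponentially many choices, and the automata have exponential size.

From now on, *exponential* means at most $2^p$, where $p$ is polynomial in $|\mathsf{Var}|$, $|\mathsf{Dom}|$, $m$, $n$, $\ell$ and the logarithm of the size of the automata. This is exponential in the original input.

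## 3 Undecidability with Two Looping Threads

We prove item 3 of Theorem 1. As in [1, 5], we simulate a lossy channel. It is undecidable whether a lossy channel system has a run that visits a given control state infinitely often [4].

One channel suffices for this. Keep all channel contents in it, separated by distinct markers, and rotate it once per simulated step. A lost marker blocks the next rotation.

Let the letters and a symbol $\#$ be distinct nonzero values. The first thread simulates the control. It sends $a$ by $w(x,a)\,w(x,\#)$ and receives $a$ by $r(y,a)\,r(y,\#)$. The second thread repeatedly guesses $a$ and executes $r(x,a)\,r(x,\#)\,w(y,a)\,w(y,\#)$, and it may stop between iterations. The specification says that the first thread visits the given state infinitely often.

Each variable has one writer, and loads of letters are separated by loads of $\#$. So the letters received form a subsequence of those sent, and each is received after it is sent. Hence every RA run gives a run of the lossy channel system.

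Conversely, given such a run, let the second thread relay exactly the letters that are received, each just before its reception. The view of a thread on the variable it reads changes only through its own loads, so all loads are enabled. No message is loaded twice, so the run is fair. ∎

## 4 A Simplified Semantics for Complete Runs

In this section there is one environment automaton $A$, with states $Q$ and transitions $\Delta$, and all traces are finite. A finite run is *complete* if $A$ accepts every environment trace and $D_i$ accepts the trace of $\mathsf{dis}_i$.

### 4.1 Sharing Timestamps

We first show that views may be overestimated, and that stores of equal value may share a timestamp.

**Lemma 3 (Sharing).** *For each $x$ let $T_x$ be a linear order with least element $0$. Let every element have a value, where $0$ has the value $0$. Consider a finite sequence of events in which each event $e$ carries some $V_e\in\prod_xT_x$. Let $V_e^-$ belong to the previous event of the same thread, or be $0$ if there is none. Assume:*

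- *(a) $V_e^-\le V_e$, and if $e$ loads or stores $d$ on $x$ then $V_e(x)$ has the value $d$.*
- *(b) If $e$ is a store on $x$, then $V_e^-(x)<V_e(x)$.*
- *(c) If $e$ is a load on $x$ and $V_e(x)\neq0$, it has a source: an earlier store $f$ on $x$ with $V_f(x)=V_e(x)$ and $V_f\le V_e$.*
- *(d) If $e$ is the store of a CAS on $x$, then $V_e(x)$ is the successor of $V_e^-(x)$, and no other store on $x$ uses it.*
- *(e) The views of the fences are pairwise comparable.*

*Then there is a run with the same traces. Its final memory gives $x$ the value of the greatest element of $T_x$ used by a store, or $0$ if there is none.*

*Proof.* Sort the events stably by the number of fences whose view is at most $V_e$. Views grow along threads and from sources to loads, so the assumptions are preserved. The fences now occur in the order of their views.

Number the stores on $x$ by $1,2,\dots$ in the order of $V_e(x)$. Break ties arbitrarily, except that the source of a CAS comes last in its tie. By (d), a tie contains at most one such source. The initial message has number $0$ and is the source of the loads with $V_e(x)=0$. Let $\pi$ be the monotone map from numbers back to $T_x$.

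We execute the events with these numbers as timestamps. The invariant is that the actual view after $e$ has $\pi$-image at most $V_e$. Let $W$ be the actual view before $e$.

- A store is enabled, since $\pi(W(x))\le V_e^-(x)<V_e(x)$.
- A load reads its source if the number of the source is at least $W(x)$. Otherwise $W(x)$ lies in the same tie as the source. By (F1) the load can then read the message at $W(x)$, which has the right value and leaves $W$ unchanged.
- The load of a CAS is always in the first case. By (d), its store has the next number.
- At a fence, $G$ is the actual view of the previous fence, so $\pi(G)\le V_e$.

Each case preserves the invariant. ∎

**Corollary 4 (Cloning).** *To a finite run one can add a thread whose trace is any prefix of the trace of an environment thread. The other traces and the final memory stay the same.*

*Proof.* Duplicate the events of the prefix with their views, and apply Lemma 3. ∎

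### 4.2 Plans

**Frames.** A *frame* gives each variable a finite linear order of *slots*. A slot is a *gap*, an *env point* or a *dis point*. A point has a value and stands for one timestamp. A gap stands for arbitrarily many. The least slot $0$ is a dis point with value $0$. Write

$$s\lhd t\quad\text{if } s<t,\text{ or } s=t\text{ is a gap.}$$

Note that $s'\le s\lhd t\le t'$ implies $s'\lhd t'$. An *abstract view* maps each variable to one of its slots.

**Annotated traces.** An *annotated trace* gives its events abstract views $V_1\le V_2\le\dots$, starting from $V_0=0$. If the $i$-th event accesses $x$, its *slot* is $V_i(x)$. We require:

- The slot of a load or store of $d$ is a gap or a point with value $d$.
- A store on $x$ satisfies $V_{i-1}(x)\lhd V_i(x)$. Its slot is a dis point if and only if the thread is distinguished.
- The load of a CAS has a point as its slot, and the store has the successor of that point.
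- The view of a fence consists of points.

**Offers.** An *offer* $o$ is an annotated accepting path of $A$ with one marked store $w(x_o,d_o)$. The events before this store form the *prefix*, and those after it the *suffix*. Let $P_o$ be the view just before the marked store. The slot $t_o$ of the marked store is the *deadline*. The offer *serves* a load $r(x_o,d_o)$ with view $W$ if $W(x_o)$ is not a dis point and

$$P_o\le W,\qquad P_o(x_o)\lhd W(x_o)\le t_o .$$

The idea is that a copy of the thread can place the store in any suitable slot up to the deadline and still finish.

**Definition 5.** A *plan* consists of a frame, an annotated accepted trace for each distinguished thread, a finite set of offers, and a source for each load in these traces and offers. The source of a load on $x$ with view $W$ is one of the following:

- the initial message, if $W(x)=0$;
- a distinguished store on $x$ with slot $W(x)$ and view at most $W$;
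- an offer that serves the load.

A load in the suffix of $o$ is an *echo* if it has source $o$ and slot $t_o$, and all earlier accesses to $x_o$ in the suffix are echoes. Write $o\to o'$ if $o'$ is the source of a load **on $x_o$** in the suffix of $o$ that is not an echo. We require:

- **(P1)** Different distinguished stores have different slots, and the views of all fences are pairwise comparable.
- **(P2)** There is a linear order on the distinguished events and the offers that extends program order. In it, the source of a distinguished load precedes that load, and the source of a load in the prefix of $o$ precedes $o$.
- **(P3)** The relation $\to$ is acyclic.

Condition (P3) ignores loads in the suffix of $o$ on variables other than $x_o$. Through such loads, offers may depend on each other cyclically. The first program of the introduction violates (P3). The second has a plan that uses this freedom.

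**Theorem 6 (Soundness and Completeness).**

1. *If there is a plan, then there is a complete run with the same distinguished traces. It has at most one environment thread per load of the plan, and each of them executes the trace of an offer.*
2. *If there is a complete run, then there is a plan with the same distinguished traces and at most $(|\Delta|+1)^2\,2^{|\mathsf{Var}|+\ell}$ offers, each of length at most $2|Q|$. If $A$ has no fences and there are $k$ distinguished events in total, the frame has at most $2(k+1)$ slots per variable.*

The number of offers in item 2 does not depend on the length of the leader's trace.

### 4.3 Proof of Soundness

We construct an input for Lemma 3.

**Timestamps.** Obtain $T_x$ by replacing every gap $s$ with the lexicographically ordered triples $(s,h,d)$, where $h\in\mathbb N$ and $d\in\mathsf{Dom}$. The triple has value $d$, and we call $h$ its *height*. Let $\langle s,h,d\rangle$ denote this triple if $s$ is a gap, and $s$ itself if $s$ is a point. Then:

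$(*)$ If $s\le s'$ and $h<h'$, then $\langle s,h,d\rangle\le\langle s',h',d'\rangle$. The inequality is strict if $s\lhd s'$.

**Heights.** List the distinguished events and the offers as in (P2), and replace each offer by the events of its prefix. Call these events *early* and number them $1,\dots,H$. Let $L\ge1$ exceed the length of every suffix. By (P3) there are numbers $c(o)\ge H+L$ with $c(o')\ge c(o)+L$ whenever $o\to o'$. Put $\hat t_o=\langle t_o,c(o),d_o\rangle$.

Let $e$ be an early event or a suffix event, with abstract view $V$ and value $d$. For a fence take $d=0$. Define

$$\hat V_e(y)=\langle V(y),h,d\rangle,$$

where $h$ is the number of $e$ if $e$ is early, and $h=H+j$ if $e$ is the $j$-th event of a suffix.

There is one exception, the component $x_o$ in the suffix of $o$. Up to and including the last echo it is $\hat t_o$. In this part of the suffix $V(x_o)=t_o$, and there is no store on $x_o$. At all later events, and at all events if there is no echo, it is $\langle V(x_o),c(o)+j,d\rangle$.

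**Threads.** Let $\hat P_o$ be the last view in the prefix of $o$, or $0$ if the prefix is empty. For each load $e$ of the plan whose source is an offer $o$, create one thread $\theta_e$. It executes $o$ with the views just defined, and its marked store gets the view $\hat P_o[x_o\mapsto\hat V_e(x_o)]$. We claim that

$$\hat P_o\le\hat V_e\qquad\text{and}\qquad\hat P_o(x_o)<\hat V_e(x_o)\le\hat t_o.\tag{1}$$

All heights used for $\hat V_e$ exceed those used in the prefix of $o$. This follows from (P2) if $e$ is early, and otherwise they exceed $H$. Since $o$ serves $e$, property $(*)$ gives the first two inequalities.

The last inequality is an equality if $e$ is an echo. Otherwise the slot of $e$ is at most $t_o$, and it suffices to show that the height used for $\hat V_e(x_o)$ is below $c(o)$. If $e$ lies in the suffix of an offer $o'$ with $x_{o'}=x_o$, then $o'\to o$ and the height is below $c(o')+L\le c(o)$. In all other cases it is below $H+L\le c(o)$. This proves (1).

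**Schedule.** Go through the order of (P2). Execute each distinguished event in its place. In the place of an offer, let all its threads execute their prefix and marked store. Finally execute all suffixes.

A load $e$ of the plan may now occur in several threads. If its source is an offer, all these occurrences take the marked store of $\theta_e$ as their source. This is what keeps the construction finite.

It remains to check the assumptions of Lemma 3. Conditions (a) and (b) follow from $(*)$, and from (1) at the marked store and the step after it. Every source is scheduled before its loads, by (P2) and because suffixes come last. So (c) follows from (1) for offers, and from $(*)$ for distinguished sources. The slots of a CAS are adjacent points, and no environment store uses a dis point. With (P1) this gives (d). Views of fences consist of points and are unchanged, so (P1) gives (e).

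Every thread has executed an accepted trace, so Lemma 3 yields a complete run. ∎

### 4.4 Proof of Completeness

Fix a complete run $\rho$ and an accepting path for each environment thread.

**The frame.** Make a dis point of each initial message and each distinguished store. Make an env point of each environment store that is read by a CAS or whose timestamp occurs in the view of a fence. Order the points by their timestamps. Put a gap directly before every point that is neither initial nor the store of a CAS, and put one gap at the end.

Map each remaining store to the gap before the next point, or to the last gap. This gap exists, because the store of a CAS directly follows a point. If $A$ has no fences, each distinguished event creates at most one point per variable, which gives the bound on slots.

Timestamps $t<t'$ are mapped to slots related by $\lhd$. From now on $V_e$ denotes the image of the view after $e$. With these views, every trace of $\rho$ is an annotated trace. The slot of an environment store is a gap or directly follows one.

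The views $V_e$ take too many values, so we will lower them in prefixes.

**Anchors.** The *anchors* are the distinguished events and, for each fence transition of $A$, the first event of $\rho$ that takes it. Let $\mathrm{pred}(e)$ be the previous event in the thread of $e$, except that an environment fence is replaced by the anchor with the same transition. If there is no previous event, $\mathrm{pred}(e)$ is a dummy with view $0$. Following $\mathrm{pred}$ backwards from an environment event yields a path of $A$ from the initial state, and the fences on that path are anchors.

Let $\sqsubseteq$ be the reflexive and transitive closure of $\mathrm{pred}$ and reads-from. It is contained in happens-before.

The anchors form $n+2$ chains along which views grow: one per distinguished thread, and one of environment fences. Let $p_0(e),\dots,p_{n+1}(e)$ be the positions of the last anchors $\sqsubseteq e$ in these chains, or $0$ where there is none. Here $p_0$ refers to the leader. Let $U(e)$ be the join of $V_a$ over all anchors $a\sqsubseteq e$. It is a monotone function of $p_0(e),\dots,p_{n+1}(e)$, and $U(e)\le V_e$.

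**Normal views.** Let $B(e)$ be the set of variables $x$ for which some environment store $g\sqsubseteq e$ on $x$ has a slot above $U(e)(x)$. Define

$$N(e)(x)=\begin{cases}\text{the least gap}\ge U(e)(x)&\text{if }x\in B(e),\\ U(e)(x)&\text{otherwise.}\end{cases}$$

We need three properties.

**(N1)** *$U(e)\le N(e)\le V_e$, with equality for anchors.* Let $g$ witness $x\in B(e)$. Its slot is a gap or directly follows one. So $N(e)(x)$ is at most the slot of $g$, which is at most $V_e(x)$. For an anchor, $U(e)=V_e$.

**(N2)** *If $e\sqsubseteq e'$, then $N(e)\le N(e')$.* This follows from $U(e)\le U(e')$ unless $x\in B(e)\setminus B(e')$. In that case the slot of the witness $g$ lies between $N(e)(x)$ and $U(e')(x)$.

**(N3)** *Let $f$ be an environment store on $x$, and let $e$ be $f$ or a load from $f$. Then $N(e)(x)$ is a gap or the slot of $f$, and $N(\mathrm{pred}(f))(x)\lhd N(e)(x)$.* If $x\in B(e)$, then $N(e)(x)$ is a gap and (N2) applies. Otherwise $V_f(x)\le U(e)(x)\le V_e(x)=V_f(x)$, so $N(e)(x)$ is the slot of $f$. Moreover $N(\mathrm{pred}(f))(x)\le V_{\mathrm{pred}(f)}(x)\lhd V_f(x)$.

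**The offers.** The *type* of an environment store $f$ consists of its transition and of the values of $B,p_1,\dots,p_{n+1}$ at $\mathrm{pred}(f)$. It does not include $p_0$. There are at most $(|\Delta|+1)^2\,2^{|\mathsf{Var}|+\ell}$ types.

Order the events by $p_0$, breaking ties by position in $\rho$. This linear order $\prec$ extends $\sqsubseteq$. For each type $\tau$ that occurs, let

- $\mathrm{first}(\tau)$ be the $\prec$-least store of type $\tau$, and
- $\mathrm{last}(\tau)$ be the store of type $\tau$ with the greatest timestamp in $\rho$.

An environment store has the same $p_0$ as its predecessor. Hence every $f$ of type $\tau$ satisfies

$$N(\mathrm{pred}(\mathrm{first}(\tau)))\le N(\mathrm{pred}(f)).\tag{2}$$

The prefix of the offer $o_\tau$ is the $\mathrm{pred}$-path leading to $\mathrm{first}(\tau)$, annotated with $N$. Its marked store is $\mathrm{last}(\tau)$, and its suffix is the rest of that store's thread. Both are annotated with $V$. This is an accepting path, since the two stores take the same transition.

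The distinguished traces are annotated with $V$. A load from an initial message or a distinguished store keeps its source. A load from an environment store of type $\tau$ gets the source $o_\tau$.

**Verification.** Let $e$ be a load on $x$ from $f$, and let $W\in\{N(e),V_e\}$ be its view in the plan. If $f$ is distinguished, then $V_f\le U(e)\le W\le V_e$ and $V_f(x)=V_e(x)$. So $f$ is a valid source. Initial messages are treated in the same way.

If $f$ is an environment store of type $\tau$, then (2) and (N1)–(N3) give $P_{o_\tau}\le W$ and

$$P_{o_\tau}(x)\lhd W(x)\le V_f(x)\le t_{o_\tau}.$$

Also, $W(x)$ is a gap or the slot of $f$. So $o_\tau$ serves $e$. Properties (N1)–(N3) show likewise that the prefixes are annotated traces. Inequality (2) with $f=\mathrm{last}(\tau)$ shows that each prefix fits its marked store.

(P1) is inherited from $\rho$, since all fences keep their views.

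For (P2), use $\prec$ and put $o_\tau$ in the place of $\mathrm{first}(\tau)$. A load $e$ from a store $f$ satisfies $f\prec e$, and $\mathrm{first}(\tau)\preceq f$ if $f$ has type $\tau$. If $e$ lies in the prefix of $o_{\tau'}$, then $e\prec\mathrm{first}(\tau')$.

For (P3), consider the accesses to $x_{o_\tau}$ in the suffix of $o_\tau$. The loads from $\mathrm{last}(\tau)$ come first, and they are echoes. All others have a greater timestamp in $\rho$. So $o_\tau\to o_{\tau'}$ implies that $\mathrm{last}(\tau')$ has a greater timestamp than $\mathrm{last}(\tau)$, on the same variable. Hence $\to$ is acyclic.

Finally, remove cycles of $A$ from every prefix and suffix. This keeps the traces annotated, can only lower $P_o$, and keeps the remaining echoes echoes. The result is a plan whose offers have length at most $2|Q|$. ∎

## 5 From Fair Runs to Complete Runs

### 5.1 Postconditions

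An *outcome query* consists of automata on finite traces, as in Section 2.2, and a valuation $\mu:\mathsf{Var}\to\mathsf{Dom}$. It asks for a finite accepting run with final memory $\mu$.

**Lemma 7.** *An outcome query reduces in polynomial time to the existence of a complete run. The reduction adds no loops and no fences.*

*Proof.* Take fresh variables $z_1,\dots,z_m$. Append $w(z_j,1)$ to the traces of each mandatory $A_j$, and let $A$ be the union of all environment automata. Add a distinguished thread with the trace $r(z_1,1)\cdots r(z_m,1)$. Then append to every trace a load $r(x,\mu(x))$ for each original variable $x$.

A run that answers the query extends to a complete run, since the message with the greatest timestamp can always be loaded.

Conversely, take a complete run. The new thread ensures that each mandatory automaton is used. The thread that stored the greatest timestamp on $x$ later loads $\mu(x)$, so this is the final value of $x$. If nobody stores to $x$, the new thread shows that $\mu(x)=0$. By (F2), the added events can be deleted. ∎

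### 5.2 Sequentially Consistent Rounds

Let $\mu$ be a valuation and let $E,M\subseteq\mathsf{Var}\times\mathsf{Dom}$. A *round* for $(\mu,E,M)$ is a finite sequence of leader actions and anonymous environment stores such that:

- it can be executed on an SC memory, leading from $\mu$ back to $\mu$;
- the pairs written by its environment stores are exactly those in $E$;
- every pair in $M$ is in the memory at some moment.

A *lasso* of $A_j$ is a word $uv$ that labels a path from the initial state in which $v$ labels a nonempty cycle. The cycle must visit a Büchi state, store only pairs in $E$, and load only pairs in $M$. Then $A_j$ accepts $uv^\omega$.

**Proposition 8.** *There is a memory-fair accepting run if and only if there are $\mu,E,M$ and a state $q$ of $D_0$ with the following properties.*

- *(i) There is a round for $(\mu,E,M)$. Either $q$ is a Büchi state and the leader actions of the round label a nonempty cycle at $q$, or $q$ is final and the round has no leader actions.*
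- *(ii) There is a finite run with final memory $\mu$ that is accepting under two changes: the leader's trace leads to $q$, and the trace of an environment thread may also be a lasso of its automaton. Moreover, every pair in $E$ is stored in the cycle of one of these lassos.*

*Proof.* **If.** Let $K\ge1$ be at least the length of the round. For each thread with a lasso $uv$, use Corollary 4 to obtain exactly $K$ threads at each of the $|v|$ positions of its cycle. The final memory is still $\mu$.

Continue under SC by repeating the round forever. In each repetition, every thread on a cycle takes exactly one step.

- A fence is executed at the start.
- A load is executed at a moment when the memory holds its pair.
- For each pair in $E$, at least $K$ threads are about to store it. Distribute them over the occurrences of that environment store in the round, at least one for each occurrence.

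Afterwards the memory is $\mu$, and again $K$ threads stand at each position. All traces are accepted in the limit. An overwritten message is never loaded again, so the run is memory-fair.

**Only if.** Fix the run and accepting paths for its threads. Let $E$ be the pairs that environment threads store infinitely often, and $M$ those they load infinitely often. Let $X$ be the variables that the leader accesses infinitely often. Call a store *recurrent* if it is an environment store of a pair in $E$, or a leader store to a variable in $X$. All but finitely many stores are recurrent.

Every sufficiently long finite prefix $\rho_0$ has the following properties, where $\mathrm{top}(x)$ is its greatest timestamp on $x$.

- It contains all events of threads with finite traces, all non-recurrent stores, and all stores to variables that are written finitely often.
- For every other variable $x$, the store at $\mathrm{top}(x)$ is recurrent.
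- If an environment trace is infinite, each of its prefixes that includes its part in $\rho_0$ is a lasso. The cycle of this lasso contains all actions that the thread takes infinitely often.

For the last property, wait until the thread uses only transitions that it takes infinitely often. Then let it take all of them, and all of them again. From then on its current state has an earlier occurrence that encloses the second pass.

If the leader's trace is finite, take $\rho_0$ as the run in (ii). Let $\mu$ be its final memory and $q$ the leader's last state. Start from the empty sequence and go to *Padding* below.

*Blocks.* Suppose the leader's trace is infinite, and let $V_i$ be its view after its $i$-th event. Let $\rho_i$ consist of $\rho_0$ and all events that happen before this event. By (F2) and (F1), $\rho_i$ is a run whose greatest timestamps are $W_i=\mathrm{top}\sqcup V_i$. Let $\mu_i$ be its final memory.

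By memory fairness, only finitely many events access a timestamp below $\mathrm{top}$. So there is an $i_0$ such that for all $i\ge i_0$, the $i$-th leader event is outside $\rho_0$ and, if it accesses $x$, does so at the timestamp $W_i(x)$.

For $i>i_0$, consider the stores on any variable $y$ with a timestamp in the interval $(W_{i-1}(y),W_i(y)]$. They lie outside $\rho_0$, so they are recurrent. If the interval is nonempty, then $W_i(y)=V_i(y)$. Earlier leader stores then lie below the interval, and later ones above it. So apart from the $i$-th leader event itself, these stores are environment stores of pairs in $E$.

List these environment stores in timestamp order for each variable, and then the $i$-th leader event. This *block* is executable under SC and leads from $\mu_{i-1}$ to $\mu_i$. The block of the store of a CAS contains nothing else, so no CAS is interrupted.

If $x\in X$ is written infinitely often, memory fairness makes $V_i(x)$ unbounded. So every pair of $E$ on a variable in $X$ occurs in infinitely many blocks. We can therefore choose $j>i>i_0$, both at the end of an action, such that:

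- the leader is in the same Büchi state $q$ at $i$ and $j$, and $\mu_i=\mu_j=:\mu$;
- the blocks $i+1,\dots,j$ contain all pairs of $E$ on variables in $X$, and all actions that the leader takes infinitely often.

Concatenate these blocks, and take $\rho_i$ as the run in (ii).

*Padding.* Suppose that $x\notin X$ occurs in $E$. The last store on $x$ in the chosen finite run is recurrent, so it is an environment store. Hence $(x,\mu(x))\in E$. Append stores of all pairs of $E$ on $x$, ending with this one. The sequence still leads from $\mu$ to $\mu$, and its environment stores now write exactly $E$.

It remains to consider a pair $(x,d)\in M$. If infinitely many messages carry it, then the environment or the leader stores it infinitely often, and it is stored in our sequence. Otherwise one such message is loaded infinitely often. By memory fairness it is the last message on $x$, so $\mu(x)=d$. Thus we have a round, and (i) holds.

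Condition (ii) holds by the choice of $\rho_0$. Here we use that there are finitely many threads, so each pair in $E$ is stored infinitely often by a single thread. ∎

Condition (i) is reachability in a graph of exponential size. A vertex records the leader's state, the memory, and the pairs of $E$ and $M$ seen so far. In particular, a round of exponential length suffices.

Condition (ii) is an outcome query. An automaton for lassos guesses the state at which the cycle starts, and so has quadratic size. Each pair in $E$ contributes one more mandatory automaton. If one thread meets several requirements, Corollary 4 provides a separate thread for each.

There are exponentially many choices of $\mu,E,M,q$. By Lemma 7 and Theorem 6, it only remains to decide whether a plan exists.

## 6 Liveness Verification with Loop-Free Threads

**Proposition 9.** *If all distinguished threads are loop-free and $A$ has no fences, the existence of a plan is decidable in exponential time.*

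*Proof.* By Theorem 6, frames with polynomially many slots suffice. Enumerate these frames and all annotated accepted distinguished traces that satisfy (P1). There are exponentially many choices, and each has exponentially many abstract views.

A *key* is a triple $(\delta,P,t)$. Here $\delta$ is a transition of $A$ labelled with a store $w(x,d)$, and $P$ is an abstract view. The slot $t$ is a gap or an env point with value $d$, and $P(x)\lhd t$. Every offer has a key, and the key determines which loads the offer serves. For a set $S$ of keys we define two least fixed points.

$\mathrm{Pre}(S)$ is the least set $Y$ of distinguished events and keys from $S$ that is closed under the following rules. Call a load *supplied* if its source can be the initial message or a member of $Y$.

- A distinguished event is in $Y$ if all earlier events of its thread are in $Y$ and, in case it is a load, it is supplied.
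- A key $(\delta,P,t)\in S$ is in $Y$ if some annotated path leads from the initial state to the start of $\delta$, ends with the view $P$, and has only supplied loads.

$\mathrm{Post}(S)$ is the least set $Y\subseteq S$ closed under the following rule. A key $(\delta,P,t)\in S$ on $x$ is in $Y$ if some annotated path leads from the end of $\delta$, with starting view $P[x\mapsto t]$, to a final state, and each of its loads

- can have the initial message or a distinguished store as its source, or
- can be an echo of this key, or
- is served by a key in $Y$, or
- is on a variable other than $x$ and is served by a key in $S$.

Each rule is a reachability test on states and abstract views, with one extra bit that says whether echoes are still allowed. Both operators are monotone in $S$. Starting from all keys, iterate $S:=\mathrm{Pre}(S)\cap\mathrm{Post}(S)$ until it is stable. Accept if $\mathrm{Pre}(S)$ then contains all distinguished events. This takes exponential time.

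If the algorithm accepts, build one offer per key in $S$ from the two paths found for it. The order of entry into $\mathrm{Pre}(S)$ gives (P2). The order of entry into $\mathrm{Post}(S)$ gives (P3).

Conversely, let $S_0$ be the set of keys of a plan. Induction along (P2) shows that $\mathrm{Pre}(S_0)$ contains $S_0$ and all distinguished events. Induction against $\to$ shows that $\mathrm{Post}(S_0)=S_0$. By monotonicity the iteration never removes a key of $S_0$, and the algorithm accepts. ∎

With Section 5, this proves the upper bound in item 2 of Theorem 1.

## 7 Liveness Verification with Leader

Theorem 6 bounds everything in a plan except the leader's trace and the frame. We now bound these as well. Call a slot *used* if it is the slot of an event in an offer or in one of $\mathsf{dis}_1,\dots,\mathsf{dis}_n$. Let $Q_0$ be the states of $D_0$.

**Lemma 10.** *Suppose that a plan has $u$ used slots and that its leader has at least $|Q_0|\,(u+1)\,(|\mathsf{Dom}|+1)^{|\mathsf{Var}|}$ actions. Then there is a plan with a shorter leader trace, in which the offers and the other distinguished threads have the same traces as before.*

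*Proof.* Fix an accepting path of the leader, and let $V_i$ be its abstract view after $i$ actions. The *signature* of $i$ consists of:

- the state of the leader;
- the total number of used slots $s$, over all variables $x$, with $s\le V_i(x)$;
- for each $x$, the value of $V_i(x)$ if this is the slot of a leader store, and $\bot$ otherwise.

Two positions $i<j$ have the same signature. Delete the actions $i+1,\dots,j$. The leader's trace is still accepted.

Let $I_x=(V_i(x),V_j(x)]$. It contains the slots of all deleted stores on $x$, and it contains no used slot. The leader's first $i$ actions have slots at most $V_i(x)$. After position $j$, its slots are at least $V_j(x)$, and a store can only have a dis point above $V_j(x)$. So the only remaining events with a slot in $I_x$ are leader loads after position $j$ with the slot $V_j(x)$.

Suppose that $V_j(x)$ is the slot of a leader store. Then $V_i(x)$ is the slot of a leader store $f$ with the same value. This store is among the first $i$ actions, since later stores have greater slots. Merge $I_x$ into the point $V_i(x)$, and give the loads just described the source $f$. This is a valid source, since $f$ precedes them in their own thread. For the other variables change nothing: no remaining load on them has a deleted source.

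Merging is monotone, so it preserves all non-strict inequalities between views. It maps points to points, so the conditions on fences are preserved. It preserves $s\lhd t$ whenever $t$ is outside the merged intervals $I_x$. This covers the slot of every remaining store, and the slot of every load served by an offer, which is not a dis point. For the same reason, the store of a CAS still directly follows its load, and distinguished stores keep different slots.

The order of (P2) remains valid, and no edge is added to $\to$. So the result is a plan. ∎

**Proof of the upper bound in Theorem 1, item 1.** Take the plan of Theorem 6. Its offers and loop-free threads have exponentially many events, and these bound $u$. Apply Lemma 10 until the leader's trace has exponential length. Then delete the slots other than $0$ that occur in no view. The result is a plan of exponential size. It can be guessed and checked in exponential time. Section 5 completes the argument. ∎

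**Proof of Theorem 2.** By soundness, the small plan gives a run for Proposition 8(ii) with exponentially many threads and events. The round has exponential length. So the construction in Proposition 8 adds exponentially many clones, and then continues under SC. ∎

## 8 Limits of Semantic Simplification: Lower Bounds

By [14, Section 8], safety is NEXPTIME-hard for a loop-free, CAS-free environment with one CAS-free distinguished thread. Allow each thread to terminate at any point, and ask for a fair run in which some thread violates an assertion. This gives the lower bound in item 1 of Theorem 1. The lower bound in item 2 follows from the next result.

**Theorem 11.** *It is EXPTIME-hard to decide whether some instance has an infinite fair run. This holds without distinguished threads, CAS and fences, over Boolean variables, and for a program whose only loop is a final spin loop.*

*Proof.* Consider the following problem. We are given $c_0\in\{0,1\}^k$ and a Boolean formula $\Phi(c,c_1,c_2)$ over three blocks of $k$ bits. Is there a set $Z\ni c_0$ such that every $c\in Z$ has $c_1,c_2\in Z$ with $\Phi(c,c_1,c_2)$?

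This problem is EXPTIME-hard by [7]. Take an alternating polynomial-space machine with binary branching that halts on all branches, and let $c_0$ be its initial configuration. Let $\Phi$ say that $c$ is accepting, or existential with successor $c_1$, or universal with the two successors $c_1,c_2$. A set $Z$ exists if and only if the machine accepts.

Let $\Psi(c,c_1,c_2,c_3)$ be $\Phi(c,c_1,c_2)\wedge c_3=c_0$, in negation normal form. For each *bank* $b\in\mathbb Z_4$ we use variables $s^b$ and $t_i^b,f_i^b$ for $1\le i\le k$. As in [14], a bit is true if the view on $t_i^b$ is $0$, and false if the view on $f_i^b$ is $0$. A thread proceeds as follows.

1. It chooses a bank $b$. It guesses $c\in\{0,1\}^k$ by storing $1$ to exactly one of $t_i^b,f_i^b$ for each $i$.
2. It stores $1$ to $s^b$.
3. It loads $1$ from $s^{b+1}$, $s^{b+2}$ and $s^{b+3}$.
4. It evaluates $\Psi$, with sequencing for conjunction and choice for disjunction. A positive literal on bit $i$ of block $j\in\{0,1,2,3\}$ loads $0$ from $t_i^{b+j}$. A negative literal loads $0$ from $f_i^{b+j}$.

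A thread loads nothing before step 2. So its message on $s^b$ carries its own guess and has timestamp $0$ on all other banks. After step 3, its view therefore encodes its own guess and three guesses of other threads. A load of $0$ is enabled exactly when the view on that variable is $0$, and it leaves the view unchanged. Hence step 4 can succeed if and only if these four guesses satisfy $\Psi$.

If all threads of a nonempty instance succeed, their guesses form a set $Z$ as required. Conversely, given $Z$, take one thread for each element of $\mathbb Z_4\times Z$. Let all of them perform steps 1 and 2. Each can then load suitable guesses and succeed.

To obtain the final program, add a variable $z$. A thread that loads an unexpected value stores $1$ to $z$ and terminates. A thread that succeeds spins while it reads $z=0$.

If all threads of a nonempty instance succeed, they spin forever in a fair run. If some thread fails, memory fairness allows only finitely many loads of $z=0$, and all threads terminate. So an infinite fair run exists if and only if $Z$ exists. ∎

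## 9 Conclusion

Both classes for which [14] decides safety also have decidable liveness under thread and memory fairness. With one leader the complexity stays at NEXPTIME, even with fences in the environment. Without a leader it rises from PSPACE to EXPTIME. A second looping distinguished thread makes the problem undecidable.

One gap remains in our bounds. With fences in the environment and no looping distinguished thread, we only know that the problem is EXPTIME-hard and in NEXPTIME. Relaxed accesses and recursive threads are natural next steps.

## References

1. P. A. Abdulla, J. Arora, M. F. Atig, S. Krishna. Verification of programs under the release-acquire semantics. PLDI 2019.
2. P. A. Abdulla, M. F. Atig, A. Godbole, S. Krishna, M. Vahanwala. Unified fairness for weak memory verification. arXiv:2305.17605. Preliminary version in CAV 2023.
3. P. A. Abdulla, M. F. Atig, R. Rezvan. Parameterized verification under TSO is PSPACE-complete. POPL 2020.
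4. P. A. Abdulla, B. Jonsson. Undecidable verification problems for programs with unreliable channels. Information and Computation 130(1), 1996.
5. M. F. Atig, A. Bouajjani, S. Burckhardt, M. Musuvathi. On the verification problem for weak memory models. POPL 2010.
6. L. Bargmann, H. Wehrheim. Towards proving liveness on weak memory. arXiv:2602.19609.
7. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. Journal of the ACM 28(1), 1981.
8. P. Chini, R. Meyer, P. Saivasan. Complexity of liveness in parameterized systems. FSTTCS 2019.
9. G. K. Conrado, A. Pavlogiannis. On the decidability of verification under release/acquire. POPL 2027. arXiv:2604.13683.
10. A. Durand-Gasselin, J. Esparza, P. Ganty, R. Majumdar. Model checking parameterized asynchronous shared-memory systems. CAV 2015.
11. E. A. Emerson, V. Kahlon. Reducing model checking of the many to the few. CADE 2000.
12. J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. Journal of the ACM 63(1), 2016.
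13. M. Fortin, A. Muscholl, I. Walukiewicz. Model-checking linear-time properties of parametrized asynchronous shared-memory pushdown systems. CAV 2017.
14. A. Godbole, S. Krishna, R. Meyer. Safety verification of parameterized systems under release-acquire. arXiv:2101.12123, 2021.
15. S. Krishna, A. Godbole, R. Meyer, S. Chakraborty. Parameterized verification under release acquire is PSPACE-complete. PODC 2022.
16. O. Lahav, N. Giannarakis, V. Vafeiadis. Taming release-acquire consistency. POPL 2016.
17. O. Lahav, E. Namakonov, J. Oberhauser, A. Podkopaev, V. Vafeiadis. Making weak memory models fair. OOPSLA 2021.
18. N. Waldburger. Checking presence reachability properties on parameterized shared-memory systems. MFCS 2023.
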